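\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{assumption}{Assumption}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MRS}{\mathit{MRS}}

\title{Equally weighted average effects from subjective ordinal outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When respondents interpret an ordered scale in their own way, Goff (2022) shows that a ratio of regression derivatives identifies a ratio of weighted averages of causal effects. The weights are unknown and fall on a set of respondents of measure zero. I show that if nobody is harmed by one of the treatments, say income, then the same data identify \emph{equally weighted} averages of individual marginal rates of substitution, over groups of known and positive size. Under a positivity condition on the data, the main theorem determines for every size exactly which values are guaranteed to be such an average. They come from cutting the response scale at a category that falls as income rises, and no statistic is guaranteed to describe more of the population than the best such cut does. The sign restriction cannot be dropped: if an arbitrarily small minority may violate it, no value is guaranteed for any group. For a binary treatment I point identify an average compensating variation, with no restriction on the number or spacing of the categories. Its group is as large as possible whenever the two response distributions are stochastically ordered.
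\end{abstract}

\section{Introduction}

Life satisfaction, self-assessed health and product ratings are recorded on ordered scales that each respondent is left to interpret. Researchers regress these answers on treatments and read the ratio of two coefficients, usually with income in the denominator, as a trade-off. Bond and Lang (2019) put such regressions in doubt by showing that the answers generally cannot rank two populations by the mean of the underlying latent variable.

The most general defense of the practice that I know of is due to Goff (2022). His model is
\begin{equation}\label{eq:model}
R_i=r(H_i,V_i),\qquad H_i=h(X_i,U_i),
\end{equation}
where $R_i\in\{0,\dots,K\}$ is the answer, $H_i$ is latent ``happiness'', and the treatments $X_i$ are independent of the unrestricted heterogeneity $(U_i,V_i)$. Respondent $i$ answers $k$ or more when $H_i$ exceeds a personal threshold $\tau_{ik}$. With $p_k(x):=P(R_i\ge k\mid X_i=x)$, his Theorem 1 says that
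\begin{equation}\label{eq:goff}
\nabla p_k(x)=\E\Big\{f_H(\tau_{ik}\mid x,V_i)\cdot\E\big[\nabla h(x,U_i)\mid H_i=\tau_{ik},X_i=x,V_i\big]\Big\},
\end{equation}
where $f_H$ is the conditional density of $H_i$. A ratio of two regression derivatives is therefore a ratio of two positively weighted averages of causal effects.

Goff points out four limits of this result. The researcher neither knows nor controls the weights. The respondents being averaged have measure zero, unlike the compliers of Imbens and Angrist (1994). A ratio of averages becomes an average marginal rate of substitution (MRS) in his analysis only under weak separability, quasilinearity or a covariance restriction. And his comparison of a discrete with a continuous treatment holds only up to a factor of two, in a limit with infinitely many evenly spaced categories. He leaves the weakening of these last assumptions to future work.

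This paper addresses all four limits with one sign restriction, and shows how far the answer can be pushed. Write $X_i=(Y_i,Z_i)$, where ``income'' $Y_i$ ranges over an interval $[a,b]$. Theorem \ref{thm:cross} needs no sign restriction. It replaces the unknown density in \eqref{eq:goff} by a count: once $\nabla p_k$ is integrated over income, a respondent's MRS receives weight $+1$ each time income carries her up through threshold $k$, and $-1$ each time it carries her down.

Now suppose that income makes nobody less happy. Choose a cut $\kappa(y)\in\{1,\dots,K\}$ of the response scale that weakly decreases with $y$, and define $m$ and $\theta$ from the data by
\begin{equation}\label{eq:intro}
\int_a^b\nabla p_{\kappa(y)}(y,z)\,dy=m\cdot(1,\theta).
\end{equation}
Then $\theta$ is the plain average MRS of a group that makes up a fraction $m$ of the population. Each member is evaluated at the income at which her answer crosses the cut.

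The main result, Theorem \ref{thm:main}, shows that this construction exhausts the data. Suppose that every category is used and every $p_k$ has a positive income slope. Then a value is guaranteed to be the average MRS of some group of size $m$ \emph{if and only if} it arises from \eqref{eq:intro}, after down-weighting some incomes and mixing over cuts. In particular, the largest share of the population for which any statistic is guaranteed to be the average MRS is
\begin{equation}\label{eq:pistar}
\pi^*=\max_{a=t_K\le\dots\le t_0=b}\ \sum_{k=1}^K\big[p_k(t_{k-1},z)-p_k(t_k,z)\big].
\end{equation}
Proposition \ref{prop:nec} shows that without the sign restriction this share is zero. For a binary treatment, Theorem \ref{thm:disc} gives point identification of an average effect in units of income, for any number and spacing of categories.

Several ingredients are borrowed. Judging an estimand by the size of the subpopulation it describes is the proposal of Poirier and S\l oczy\'nski (2024). Reading a response curve as the distribution of a latent reservation value follows Lewbel (2000) and Bhattacharya (2015). For a constant cut, \eqref{eq:intro} is the identity of Hoderlein and Mammen (2007) and Jin, Lin and Zhang (2022), applied to that reservation value. What is new, to my knowledge, is the decreasing cuts, the exact characterization and its failure without the sign restriction, and the group interpretation and size bound for discrete treatments.

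\medskip\noindent\emph{Outline of paper:} Section \ref{sec:model} sets out the model. Section \ref{sec:cont} treats continuous treatments, and Section \ref{sec:emp} applies the results to published estimates. Section \ref{sec:disc} treats a binary treatment. Appendix \ref{app:lit} compares the results and regularity conditions with earlier work, and Appendix \ref{app:proofs} contains the proofs.

\section{Model}\label{sec:model}

The researcher observes $(R_i,X_i)$ generated by \eqref{eq:model}, together with controls $W_i$. The vectors $U_i$ and $V_i$ may have any dimension and any dependence on one another. Everything below is conditional on one value of $W_i$, which I drop from the notation.

The support of $X_i=(Y_i,Z_i)$ is $\mathcal X=[a,b]\times\mathcal Z$. Until Section \ref{sec:disc}, $\mathcal Z$ is a compact rectangle in $\R^{J-1}$ with $J\ge2$, $z$ is a fixed interior point of $\mathcal Z$, and the regressions $p_1,\dots,p_K$ are continuously differentiable on $\mathcal X$. I write $\nabla=(\partial_y,\nabla_z)$.

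\subsection{Parameters of interest}

Multiplying one respondent's happiness and thresholds by a positive constant changes none of her answers. I therefore measure her causal effects in units of income:
\[
\MRS_i(y,z):=\frac{\nabla_z h(y,z,U_i)}{\partial_y h(y,z,U_i)}\in\R^{J-1}.
\]
Let $\xi_i$ be a lottery, uniform on $(0,1)$ and independent of everything else.

\begin{definition}[group]
A \emph{group} consists of a membership indicator $S_i\in\{0,1\}$ and an evaluation income $Y_i^*\in[a,b]$, both measurable functions of $(U_i,V_i,\xi_i)$, such that $\MRS_i(Y_i^*,z)$ is defined and integrable on $\{S_i=1\}$. Its \emph{size} is $P(S_i=1)>0$ and its \emph{average} is $\E[\MRS_i(Y_i^*,z)\mid S_i=1]$.
\end{definition}

Each member counts once, and the same people are averaged for every component of $Z$. Membership may depend on unobservables in any way, and members need not be near a threshold at $Y_i^*$. This latitude strengthens the impossibility results below. In the quasilinear case $h(y,z,u)=y+h_0(z,u)$ the evaluation income is irrelevant, and the group's average is its average causal effect of $Z$ on $H$.

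\subsection{Assumptions}

The first two assumptions are those of Goff (2022).

\begin{assumption}[MONO]
For every $v$, the function $r(\cdot,v)$ is weakly increasing and left-continuous.
\end{assumption}

\begin{assumption}[EXOG]
Given $W_i$, the treatments $X_i$ are independent of $(U_i,V_i)$.
\end{assumption}

Under MONO there are thresholds $\tau_{i1}\le\dots\le\tau_{iK}$ in $[-\infty,\infty]$, determined by $V_i$, such that $r(t,V_i)\ge k$ exactly when $t>\tau_{ik}$ (Goff, 2022, Lemma 1). Let $R_i(x):=r(h(x,U_i),V_i)$ be the potential answer. Under EXOG we may take
\begin{equation}\label{eq:fit}
p_k(x)=P(R_i(x)\ge k)\qquad\text{for all }x\in\mathcal X\text{ and all }k.
\end{equation}
A \emph{structure} is a choice of $h$, $r$ and the law of $(U_i,V_i)$. It \emph{fits the data} if \eqref{eq:fit} holds.

My regularity condition involves no density of a latent variable. Define the set of incomes at which $i$ sits on threshold $k$,
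\[
\mathcal T_{ik}:=\{y\in[a,b]:h(y,z,U_i)=\tau_{ik}\}.
\]

\begin{assumption}[CROSS]
Each $h(\cdot,u)$ is continuously differentiable on $\mathcal X$, and:
\begin{enumerate}
\item[i)] for each $k$, almost surely $a,b\notin\mathcal T_{ik}$ and $\partial_yh(y,z,U_i)\ne0$ for all $y\in\mathcal T_{ik}$;
\item[ii)] for each $k$, $\E[\#\mathcal T_{ik}]<\infty$;
\item[iii)] for each coordinate vector $e_j$ of $\R^{J-1}$, the variables $\delta^{-1}\int_a^b|R_i(y,z+\delta e_j)-R_i(y,z)|\,dy$ are uniformly integrable over small $\delta>0$.
\end{enumerate}
\end{assumption}

Proposition \ref{prop:reg} in Appendix \ref{app:lit} relates CROSS to Goff's regularity condition. The one substantive addition to his model is the following, which I invoke only where stated.

\begin{assumption}[NUM (income is a numeraire)]
$\partial_yh(x,u)\ge0$ for all $x$ and $u$.
\end{assumption}

NUM is weaker than quasilinearity. It leaves the effects of $Z$ free in sign and size, and it allows respondents whom income does not affect.

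\section{Whose effects are identified from continuous treatments}\label{sec:cont}

\subsection{Regression derivatives as counts of threshold crossings}

\begin{theorem}\label{thm:cross}
Assume MONO, EXOG and CROSS. For each $k$ and each bounded Borel function $\omega$ on $[a,b]$,
\begin{equation}\label{eq:cross}
\int_a^b\omega(y)\,\nabla p_k(y,z)\,dy=\E\Bigg[\sum_{y\in\mathcal T_{ik}}\omega(y)\,\frac{\nabla h(y,z,U_i)}{|\partial_yh(y,z,U_i)|}\Bigg],
\end{equation}
and the expectation converges absolutely.
\end{theorem}

Concentrating $\omega\ge0$ near one income returns the message of \eqref{eq:goff}: all regression derivatives put the same positive weights on the causal effects of marginal respondents. The gain comes from the fact that $\nabla h/|\partial_yh|=\pm(1,\MRS_i)$. Apart from a sign, the weight on an individual's MRS is $\omega(y)$, which the researcher chooses.

Under NUM the sign is positive and $\mathcal T_{ik}$ has at most one element, which I call $T_{ik}$. It has one exactly when $R_i(a,z)<k\le R_i(b,z)$. I call such a respondent a \emph{$k$-complier}.

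\begin{corollary}\label{cor:late}
Add NUM to the assumptions of Theorem \ref{thm:cross}. The share of $k$-compliers is $p_k(b,z)-p_k(a,z)$. If it is positive, then
\[
\frac{\int_a^b\nabla_zp_k(y,z)\,dy}{p_k(b,z)-p_k(a,z)}=\E\big[\MRS_i(T_{ik},z)\mid i\text{ is a $k$-complier}\big].
\]
Moreover $\nabla_zp_k(y,z)/\partial_yp_k(y,z)=\E[\MRS_i(y,z)\mid T_{ik}=y]$ for almost every $y$ at which the denominator is positive.
\end{corollary}

So the local ratio of derivatives is an average of individual ratios, with no covariance or separability restriction.

\subsection{All the averages that the data guarantee}

Corollary \ref{cor:late} uses one threshold at a time. Adding it up across thresholds does not give a group, because one person may be a complier at several of them and the data do not reveal the overlap. I now ask what can be achieved by any method at all. Call a structure \emph{admissible} if it satisfies MONO, CROSS and NUM.

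\begin{definition}[guaranteed averages]
For $m\in(0,1]$, let $\Theta(m)$ be the set of $\theta\in\R^{J-1}$ such that every admissible structure that fits the data contains a group with size $m$ and average $\theta$.
\end{definition}

This notion covers ordinary point identification. Suppose some rule selects a group of size at least $m$ in each such structure, and that group's average is point identified. Thinning the group by lottery shows that the average lies in $\Theta(m)$.

A \emph{staircase} is a weakly decreasing function $\kappa:[a,b]\to\{1,\dots,K\}$. Define the observable set
\[
\mathcal M:=\operatorname{conv}\Big\{\int_a^b\omega(y)\,\nabla p_{\kappa(y)}(y,z)\,dy\ :\ \kappa\text{ a staircase},\ \omega:[a,b]\to[0,1]\text{ Borel}\Big\}.
\]
Its support function is
\begin{equation}\label{eq:sigma}
\sigma(\ell):=\sup_{v\in\mathcal M}\ell\cdot v=\max_\kappa\int_a^b\big(\ell\cdot\nabla p_{\kappa(y)}(y,z)\big)_+\,dy,\qquad\ell\in\R^J.
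\end{equation}
The converse half of the main theorem uses a condition on observables. It holds, for instance, when the data follow an ordered probit or logit with a positive income coefficient.

\begin{assumption}[POS]
Throughout $\mathcal X$, $1>p_1>\dots>p_K>0$ and $\partial_yp_k>0$ for all $k$.
\end{assumption}

\begin{theorem}\label{thm:main}
Assume MONO, EXOG, CROSS and NUM, and let $m\in(0,1]$.
\begin{enumerate}
\item[i)] If $m\cdot(1,\theta)\in\mathcal M$, then $\theta\in\Theta(m)$.
\item[ii)] Under POS the converse holds, so that
\[
\Theta(m)=\{\theta:\ m\cdot(1,\theta)\in\mathcal M\}.
\]
In particular, $\Theta(m)$ is nonempty if and only if $m\le\pi^*$, with $\pi^*$ given by \eqref{eq:pistar}.
\end{enumerate}
\end{theorem}

The structures that prove part ii) reproduce the regressions on all of $\mathcal X$. Hence neither higher derivatives nor data at other values of $Z$ can enlarge the set. With two treatments and $m\le\pi^*$, the set is the interval
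\[
\Theta(m)=\Big[\ \sup_{t\in\R}\Big\{t-\frac{\sigma(t,-1)}{m}\Big\},\ \ \inf_{t\in\R}\Big\{t+\frac{\sigma(-t,1)}{m}\Big\}\ \Big].
\]

\noindent\emph{Intuition for Theorem \ref{thm:main}:} A respondent's answer rises with income while a staircase falls, so she crosses it at most once. This rules out double counting and gives part i). For part ii), order the pairs $(y,k)$ coordinatewise. The crossings of one person form a chain, and a staircase plays the role of an antichain. As in the theorem of Dilworth (1950), any collection of crossings can be covered by a mass of respondents barely larger than the heaviest staircase. The proof shrinks this set of respondents and scales up their MRS, until they alone account for all the evidence that anyone's MRS is high.

\medskip\noindent\emph{Example:} Let $K=2$ and $[a,b]=[0,1]$, with $p_1(y,z)=0.55+0.1y+0.3y^2$ and $p_2(y,z)=0.05+0.7y-0.3y^2$. At each threshold 40\% of the population are compliers. The staircase that switches from the upper to the lower threshold at income $t$ reaches a share $0.4+0.6t-0.6t^2$. Thus $\pi^*=0.55$, and no fixed cut of the scale is optimal.

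\subsection{Implications for mean regression}

Theorem \ref{thm:main} also strengthens the interpretation of the familiar ratio of average derivatives of $\mu(x):=\E[R_i\mid X_i=x]$.

\begin{corollary}\label{cor:mean}
Assume MONO, EXOG, CROSS and NUM. Suppose that $Y_i$ given $Z_i=z$ has a density bounded by $\bar f$, and that $\E[\partial_y\mu(X_i)\mid Z_i=z]>0$. Then
\[
\frac{\E[\nabla_z\mu(X_i)\mid Z_i=z]}{\E[\partial_y\mu(X_i)\mid Z_i=z]}\in\Theta(m)\qquad\text{for}\qquad m=\frac{\E[\partial_y\mu(X_i)\mid Z_i=z]}{K\bar f}.
\]
\end{corollary}

When $\mu$ is linear, the left side is the ratio of OLS coefficients.

\subsection{The sign restriction cannot be dropped}

\begin{proposition}\label{prop:nec}
Assume POS, and fix $M>0$ and $\epsilon_0>0$. There is a structure that fits the data and satisfies MONO and CROSS, in which $\partial_yh>0$ for all but a fraction at most $\epsilon_0$ of respondents, and the first component of $\MRS_i(y,z)$ exceeds $M$ for every respondent and every $y\in[a,b]$. There is another such structure in which that component is always below $-M$.
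\end{proposition}

Without NUM, then, no statistic is guaranteed even to lie between the smallest and the largest MRS in the population. This is so although income raises every observed regression.

\section{Empirical illustration}\label{sec:emp}

Table 2 of Goff (2022) reports a linear probability model for each cut of the seven-point happiness scale studied by Luttmer (2005). There $Y$ is log household income and $Z$ is neighbors' log earnings. I take linearity and the point estimates at face value, and re-estimate nothing.\footnote{I read the entries as slopes of $P(R_i>r\mid x)$, since in that orientation they sum to the coefficients of the mean regression. The income slope at the lowest cut is slightly negative and far from significant. Applying Theorem \ref{thm:main} means treating it as small and positive.}

The steepest income slope, $0.0405$, is at the cut between five and six. The ratio of coefficients there is $-2.20$, with standard error $0.90$. Because the slopes are constant, the best staircase stays at this cut. Over a tenfold range of income it reaches a share $0.0405\cdot\ln10\approx0.093$.

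By Corollary \ref{cor:late}, $-2.20$ therefore estimates the plain average MRS of about 9\% of respondents: those whom a tenfold rise in income would lift from five or less to six or more. Under POS, Theorem \ref{thm:main} adds that no statistic computed on this income range is guaranteed to describe more people.

\section{Whose effects are identified from a discrete treatment}\label{sec:disc}

Now let $\mathcal Z=\{0,1\}$, and suppose that each $p_k(\cdot,d)$ is continuous on $[a,b]$. No differentiability is needed. To define compensating variations, I state the numeraire assumption on the whole line, although income is still observed only on $[a,b]$.

\begin{assumption}[NUM$'$]
For each $u$ and $d$, the function $h(\cdot,d,u)$ is an increasing bijection of $\R$.
\end{assumption}

The compensating variation $C_i(y)$ solves $h(y-C_i(y),1,U_i)=h(y,0,U_i)$. Under quasilinearity it is the treatment effect on $H_i$. Define groups as before, with $C_i(Y_i^*)$ in place of the MRS and with $Y_i^*\in\R$. Let $\Theta_C(m)$ be the set of values that are the average of a group of size $m$ in every structure that fits the data and satisfies MONO and NUM$'$.

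For each $k$ put
\[
A_k:=p_k(b,1)-p_k(a,0),\qquad B_k:=p_k(b,0)-p_k(a,1),\qquad m_k:=\min\{A_k,B_k\}.
\]
If $m_k>0$, both curves $p_k(\cdot,0)$ and $p_k(\cdot,1)$ attain every height between $\underline\alpha_k:=\max_dp_k(a,d)$ and $\overline\alpha_k:=\min_dp_k(b,d)$. Let $q_{kd}(\alpha):=\inf\{y\in[a,b]:p_k(y,d)\ge\alpha\}$, and define
\[
\theta_k:=\frac1{m_k}\int_{\underline\alpha_k}^{\overline\alpha_k}\big[q_{k0}(\alpha)-q_{k1}(\alpha)\big]\,d\alpha .
\]
When one curve lies above the other, $m_k=\overline\alpha_k-\underline\alpha_k$ and $\theta_k$ is the average \emph{horizontal} distance between them.

\begin{theorem}\label{thm:disc}
Assume MONO, EXOG and NUM$'$.
\begin{enumerate}
\item[i)] If $m_k>0$, then $\theta_k\in\Theta_C(m_k)$.
\item[ii)] Suppose that $1>p_1>\dots>p_K>0$ and that each $p_k(\cdot,d)$ is strictly increasing. Then $\Theta_C(m)$ is empty for every $m\in(0,1]$ with $m>\min\{\max_kA_k,\max_kB_k\}$.
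\end{enumerate}
The bound in ii) equals $\max_km_k$ if $K=1$, or if the differences $p_k(y,1)-p_k(y,0)$ have a common weak sign over all $k$ and $y\in\{a,b\}$. In these cases part i) attains the largest possible size.
\end{theorem}

Goff's factor of two arises from comparing a vertical distance between the curves with a slope. The horizontal distance avoids that comparison, and needs no assumption on the spacing of thresholds or the shape of the latent density. The group in part i) has known size, but its composition depends on the structure. It may also differ from one binary treatment to another.

\section{Conclusion}

Heterogeneous use of a response scale does not confine the researcher to unknown weights on a negligible set of people. With one treatment that harms nobody, the data identify plain averages of individual trade-offs for groups of known size, and Theorem \ref{thm:main} lists all of them. In practice this suggests three things. Integrate regression derivatives evenly over income. Report the share of the population that the resulting ratio describes. For a discrete treatment, measure the gap between response curves horizontally.

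Some questions remain open. The converse in Theorem \ref{thm:main} concerns one value of $z$ at a time and allows any MRS, so prior bounds on the MRS could enlarge the guarantee. For a discrete treatment with $K\ge2$ and crossing response distributions, the two parts of Theorem \ref{thm:disc} may leave a gap. I have not studied estimation or inference.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Aza\"is, J.-M. and M. Wschebor (2009). \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley.

Bhatia, R. (1997). \emph{Matrix Analysis}. Springer.

Bhattacharya, D. (2015). Nonparametric welfare analysis for discrete choice. \emph{Econometrica} 83(2).

Bond, T. N. and K. Lang (2019). The sad truth about happiness scales. \emph{Journal of Political Economy} 127(4).

Chernozhukov, V., I. Fern\'andez-Val and W. K. Newey (2019). Nonseparable multinomial choice models in cross-section and panel data. \emph{Journal of Econometrics} 211(1).

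Dilworth, R. P. (1950). A decomposition theorem for partially ordered sets. \emph{Annals of Mathematics} 51(1).

Goff, L. (2022). Identifying causal effects with subjective ordinal outcomes. arXiv:2212.14622. Numbering follows the revised version bearing this title.

Hoderlein, S. and E. Mammen (2007). Identification of marginal effects in nonseparable models without monotonicity. \emph{Econometrica} 75(5).

Horowitz, J. L. and W. H\"ardle (1996). Direct semiparametric estimation of single-index models with discrete covariates. \emph{Journal of the American Statistical Association} 91(436).

Imbens, G. W. and J. D. Angrist (1994). Identification and estimation of local average treatment effects. \emph{Econometrica} 62(2).

Jin, Z., L. Lin and Z. Zhang (2022). Identification and auto-debiased machine learning for outcome conditioned average structural derivatives. arXiv:2211.07903.

Kaji, T. and J. Cao (2023). Assessing heterogeneity of treatment effects. arXiv:2306.15048.

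Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. \emph{Journal of Econometrics} 97(1).

Luttmer, E. F. P. (2005). Neighbors as negatives: Relative earnings and well-being. \emph{Quarterly Journal of Economics} 120(3).

Poirier, A. and T. S\l oczy\'nski (2024). Quantifying the internal validity of weighted estimands. arXiv:2404.14603, revised July 2026.

Sasaki, Y. (2015). What do quantile regressions identify for general structural functions? \emph{Econometric Theory} 31(5).
\par}

\appendix

\section{Relationship to earlier results}\label{app:lit}

\subsection{Identification in nonseparable and threshold models}

Equation \eqref{eq:goff} descends from Hoderlein and Mammen (2007) and Sasaki (2015). Chernozhukov, Fern\'andez-Val and Newey (2019) give its binary version. They also identify ratios of unweighted mean coefficients in a linear model with an independent additive error. Theorem \ref{thm:cross} is an identity of the Kac--Rice type (see Aza\"is and Wschebor, 2009), and I claim no novelty for its technique.

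Jin, Lin and Zhang (2022) identify the average structural derivative among units whose observed continuous outcome lies in an interval. Corollary \ref{cor:late} is the analogue in which the outcome is the unobserved $T_{ik}$. Integrating evenly over one regressor is the device of Lewbel (2000), who works with a linear index and large support. None of these papers asks how several thresholds with an unknown joint distribution can be combined, or what the best attainable group is.

Poirier and S\l oczy\'nski (2024) start from a given weighted average of conditional treatment effects and find the largest subpopulation it represents. Theorem \ref{thm:main} instead ranges over all statistics, in a setting where one person may enter several of the identified conditional effects.

The horizontal distance in Theorem \ref{thm:disc} is used by Horowitz and H\"ardle (1996) in single-index models, where the compensating variation is the same for everyone. Theorem \ref{thm:disc} interprets it under unrestricted heterogeneity. The proof of part i) adapts the intersection argument behind the Lidskii--Wielandt inequalities (Bhatia, 1997, Chapter III). Kaji and Cao (2023) use related rearrangement inequalities to bound subgroup effects.

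\subsection{Regularity conditions}

The hypothesis below is part iv) of Goff's Assumption REG for every treatment, with the envelope taken to be common to all $x$ and integrable near zero. His bound on quantile derivatives is not needed.

\begin{proposition}\label{prop:reg}
Assume MONO and EXOG, and let each $h(\cdot,u)$ be continuously differentiable on $\mathcal X$. Suppose there is a function $g$ with $\int(1+|t|)g(t)\,dt<\infty$ such that, for every $x$, $v$ and coordinate $j$ of $x$, the pair $(h(x,U_i),\partial_jh(x,U_i))$ has a density given $V_i=v$ whose value at $(s,t)$ is at most $g(t)$. Then:
\begin{enumerate}
\item[i)] the conclusion of Theorem \ref{thm:cross} holds for almost every $z$;
\item[ii)] under NUM, Assumption CROSS holds at every interior $z$.
\end{enumerate}
\end{proposition}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:cross}}

Fix $k$ and put $G(x):=h(x,U_i)-\tau_{ik}$. Respondents with an infinite threshold contribute zero to everything below. On the event in CROSS i), the set $\mathcal T_{ik}$ is compact and its points are isolated, so it is finite.

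\emph{The income coordinate.} For $t\in[a,b]\setminus\mathcal T_{ik}$,
\[
\one\{G(t,z)>0\}-\one\{G(a,z)>0\}=\sum_{y\in\mathcal T_{ik},\ y<t}\operatorname{sgn}\partial_yG(y,z).
\]
By CROSS i) and ii), $P(t\in\mathcal T_{ik})=0$ for $t=b$ and for all but countably many other $t$. For those $t$, taking expectations gives the first coordinate of \eqref{eq:cross} with $\omega=\one_{[a,t)}$. Both sides of that coordinate are integrals of $\omega$ against finite signed measures on $[a,b)$. The measures agree on these intervals, so they are equal.

\emph{The other coordinates.} Fix a coordinate $j$ of $z$, and first let $\omega$ be continuous. By compactness and the implicit function theorem, for small $\delta$ the zeros of $G(\cdot,z+\delta e_j)$ in $[a,b]$ consist of exactly one point $y(\delta)$ near each $y\in\mathcal T_{ik}$, and $y'(0)=-\partial_jG/\partial_yG$. Near that point, $G$ is positive to the right if $\partial_yG>0$ and to the left if $\partial_yG<0$. Hence, almost surely as $\delta\downarrow0$,
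\[
\frac1\delta\int_a^b\omega(y)\big[\one\{G(y,z+\delta e_j)>0\}-\one\{G(y,z)>0\}\big]dy\ \longrightarrow\ \sum_{y\in\mathcal T_{ik}}\omega(y)\frac{\partial_jG(y,z)}{|\partial_yG(y,z)|}.
\]
The left side is bounded in absolute value by $\sup|\omega|$ times the variable in CROSS iii), so expectations converge. By \eqref{eq:fit} and the smoothness of $p_k$, the expectation of the left side tends to $\int\omega\,\partial_jp_k\,dy$. This proves \eqref{eq:cross} for continuous $\omega$.

The same limit with $\omega=1$ and absolute values inside the integral shows that $\E\sum_{\mathcal T_{ik}}|\partial_jG/\partial_yG|<\infty$. So both sides again come from finite signed measures, and the identity extends to bounded Borel $\omega$. \qed

\subsection{Proof of Corollary \ref{cor:late}}

Under NUM the finite set $\mathcal T_{ik}$ is an interval, so it has at most one point. By CROSS i), it has one exactly when $G(a,z)<0<G(b,z)$, which almost surely means that $i$ is a $k$-complier. Theorem \ref{thm:cross} becomes
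\begin{equation}\label{eq:num}
\int_a^b\omega(y)\nabla p_k(y,z)\,dy=\E\big[\one\{i\text{ is a $k$-complier}\}\,\omega(T_{ik})\,\big(1,\MRS_i(T_{ik},z)\big)\big].
\end{equation}
Taking $\omega=1$ gives the first two claims. For general $\omega$, the first coordinate says that $T_{ik}$ has sub-probability density $\partial_yp_k(\cdot,z)$. The remaining coordinates are then the defining property of the stated conditional expectation. \qed

\subsection{Two constructions}

The first lemma is the continuous form of Dilworth's theorem that the proof needs.

\begin{lemma}\label{lem:cover}
Let $\nu_1,\dots,\nu_K:[a,b]\to[0,\infty)$ be continuous, and let $c>\sup_\kappa\int_a^b\nu_{\kappa(y)}(y)\,dy$, the supremum being over staircases. Then there are smooth distribution functions $F_1\ge\dots\ge F_K$ on $\R$, with bounded densities, such that $cF_k'\ge\nu_k$ on $[a,b]$ for all $k$.
\end{lemma}

\begin{proof}
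Extend each $\nu_k$ continuously to $\R$, constant on either side of $[a,b]$. Put $\nu_k^\eta:=(\nu_k+\eta)\one_{[a-\eta,b+\eta]}$. Fix $\eta>0$ so small that $\int_\R\nu^\eta_{\kappa(s)}(s)\,ds\le c$ for every weakly decreasing $\kappa:\R\to\{1,\dots,K\}$. For $y<b+\eta$ define
\[
L_k(y):=\sup\Big\{\int_{-\infty}^y\nu^\eta_{\kappa(s)}(s)\,ds\ :\ \kappa\text{ weakly decreasing with values in }\{k,\dots,K\}\Big\},
\]
and set $L_k(y):=c$ for $y\ge b+\eta$. Then $0\le L_K\le\dots\le L_1\le c$, and $L_k=0$ to the left of $a-\eta$. Any $\kappa$ allowed in $L_k(y)$ can be continued beyond $y$ with the value $k$. Therefore
\begin{equation}\label{eq:incr}
L_k(y')-L_k(y)\ge\int_y^{y'}\nu_k^\eta(s)\,ds\qquad\text{for all }y<y'.
\end{equation}

Choose $\eta'\in(0,\eta)$ such that no $\nu_k$ changes by more than $\eta$ over a distance $\eta'$. Let $\varphi$ be a smooth probability density supported in $[-\eta',\eta']$, and put $F_k:=\varphi*L_k/c$. These are ordered smooth distribution functions with compactly supported densities. By \eqref{eq:incr}, $cF_k'\ge\varphi*\nu_k^\eta\ge\nu_k$ on $[a,b]$.
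\end{proof}

The second lemma is a smooth version of the standard rationalization in which each respondent keeps a fixed rank.

\begin{lemma}\label{lem:rank}
Let $\tilde p_1,\dots,\tilde p_K$ be continuously differentiable on $\mathcal X$ and satisfy POS. Then there is an admissible structure with $P(R_i(x)\ge k)=\tilde p_k(x)$ for all $x$ and $k$. In it, for all $x$ and $u$, $\partial_yh(x,u)>0$ and $\nabla h(x,u)$ is a nonnegative linear combination of $\nabla\tilde p_1(x),\dots,\nabla\tilde p_K(x)$.
\end{lemma}

\begin{proof}
Put $\tilde p_0:=1$ and $\tilde p_{K+1}:=0$. By compactness we can choose $\eta>0$ below every $\tilde p_k(x)-\tilde p_{k+1}(x)$. Let $\psi(s):=3s^2-2s^3$. For $k=0,\dots,K$ and $t\in[k,k+1]$ define
\[
\Psi(t,x):=1-\tilde p_k(x)+\eta(t-k)+\big[\tilde p_k(x)-\tilde p_{k+1}(x)-\eta\big]\psi(t-k).
\]
Since $\psi'(0)=\psi'(1)=0$, the pieces join into a continuously differentiable function with $\partial_t\Psi\ge\eta$, $\Psi(0,x)=0$ and $\Psi(K+1,x)=1$.

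Let $U_i$ be uniform on $(0,1)$, define $h$ by $\Psi(h(x,u),x)=u$, and give everyone the thresholds $\tau_{ik}=k$. Then $P(h(x,U_i)>k)=1-\Psi(k,x)=\tilde p_k(x)$. The function $h(\cdot,u)$ is continuously differentiable, and if $t=h(x,u)\in[k,k+1]$,
\[
\nabla h(x,u)=\frac{(1-\psi(t-k))\nabla\tilde p_k(x)+\psi(t-k)\nabla\tilde p_{k+1}(x)}{\partial_t\Psi(t,x)}.
\]
Because $0<t<K+1$, at least one of $\nabla\tilde p_1,\dots,\nabla\tilde p_K$ has a positive coefficient. So $\partial_yh>0$.

Parts i) and ii) of CROSS follow, as $h(x,U_i)$ has no atoms. For part iii), the display gives $|\nabla_zh|\le\Lambda\,\partial_yh$ with $\Lambda:=\max_{k,x}|\nabla_z\tilde p_k|/\partial_y\tilde p_k$. Hence changing $z$ by $\delta e_j$ moves the left endpoint of each interval $\{y\in[a,b]:h>k\}$ by at most $\Lambda\delta$, where an empty interval is assigned the endpoint $b$. The variables in CROSS iii) are thus bounded by $K\Lambda$.
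\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Part i).} Fix an admissible structure that fits the data, a staircase $\kappa$, and a Borel $\omega:[a,b]\to[0,1]$. Say that $i$ \emph{meets $\kappa$ at $k$} if she is a $k$-complier and $\kappa(T_{ik})=k$. This happens for at most one $k$. Indeed, if $i$ is a complier at $k<k'$, then $\tau_{ik}\le\tau_{ik'}$ and NUM give $T_{ik}\le T_{ik'}$. Hence $\kappa(T_{ik})\ge\kappa(T_{ik'})$, so she cannot meet $\kappa$ at both.

If $i$ meets $\kappa$ at $k$, set $Y_i^*=T_{ik}$ and admit her to the group with probability $\omega(T_{ik})$. Admit nobody else. Apply \eqref{eq:num} with the weight $\omega\one\{\kappa=k\}$ and sum over $k$:
\[
\E\big[S_i\,\big(1,\MRS_i(Y_i^*,z)\big)\big]=\int_a^b\omega(y)\nabla p_{\kappa(y)}(y,z)\,dy .
\]
Any point of $\mathcal M$ is a finite convex combination of such vectors, and it is obtained by first drawing $(\kappa,\omega)$ by lottery. If the point is $m\cdot(1,\theta)$, the resulting group has size $m$ and average $\theta$.

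\emph{Part ii), step 1: separation.} The set $\mathcal M$ is compact. To see this, take any sequence $(\kappa_n,\omega_n)$. Along a subsequence, the $K-1$ breakpoints of $\kappa_n$ converge to those of a staircase $\kappa$, and $\omega_n$ converges weakly in $L^2[a,b]$ to some $\omega$ with values in $[0,1]$. Then $\nabla p_{\kappa_n(y)}(y,z)\to\nabla p_{\kappa(y)}(y,z)$ strongly in $L^2[a,b]$, so the integrals converge. The generating set is thus compact in $\R^J$, and so is its convex hull.

Suppose that $m\cdot(1,\theta)\notin\mathcal M$. Then there are $\ell=(\ell_0,\lambda)\in\R\times\R^{J-1}$ and $c$ such that
\begin{equation}\label{eq:sep}
m\,\ell\cdot(1,\theta)>c>\sigma(\ell)\ge0.
\end{equation}
As $\sigma$ is continuous, we may perturb $\ell$ so that $\lambda\ne0$. I now build an admissible structure that fits the data and has no group with size $m$ and average $\theta$.

\emph{Step 2: the first type of respondent.} Apply Lemma \ref{lem:cover} to $\nu_k(y):=(\ell\cdot\nabla p_k(y,z))_+$, which \eqref{eq:sigma} and \eqref{eq:sep} allow. This gives $F_1\ge\dots\ge F_K$. Put $p_0=F_0=1$ and $p_{K+1}=F_{K+1}=0$. By POS and compactness there is $\epsilon\in(0,1)$ with
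\begin{equation}\label{eq:eps}
\epsilon<\min_{0\le k\le K,\ x}\big[p_k(x)-p_{k+1}(x)\big]\qquad\text{and}\qquad\epsilon\max_{k,\,y}F_k'(y)<\min_{1\le k\le K,\ x}\partial_yp_k(x).
\end{equation}
Since $\lambda\ne0$, there is $\beta\in\R^{J-1}$ with $\ell\cdot(1,\beta)=c/\epsilon$.

Give a fraction $\epsilon$ of the population the happiness function $(y,z')\mapsto y+\beta\cdot(z'-z)$. Give them thresholds $\tau_{ik}=F_k^{-1}(\rho_i)$, with a single $\rho_i$ uniform on $(0,1)$. These thresholds are ordered and have no atoms, so this type satisfies MONO, NUM and CROSS. Its MRS is $\beta$ everywhere, and it answers $k$ or more with probability $F_k(y+\beta\cdot(z'-z))$.

\emph{Step 3: the second type.} For $(y,z')\in\mathcal X$ define
\[
\tilde p_k(y,z'):=\frac{p_k(y,z')-\epsilon F_k(y+\beta\cdot(z'-z))}{1-\epsilon}.
\]
By \eqref{eq:eps} these functions satisfy POS, whatever the size of $\beta$. Let the remaining fraction $1-\epsilon$ follow the structure that Lemma \ref{lem:rank} provides for them. Record each person's type in both $U_i$ and $V_i$. The combined structure is admissible and fits the data on all of $\mathcal X$.

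At $z'=z$ and for every $y\in[a,b]$,
\[
(1-\epsilon)\,\ell\cdot\nabla\tilde p_k(y,z)=\ell\cdot\nabla p_k(y,z)-cF_k'(y)\le0 .
\]
By Lemma \ref{lem:rank}, every respondent of the second type therefore has $\ell\cdot(1,\MRS_i(y,z))\le0$ at every income.

\emph{Step 4: conclusion.} For the first type, $\ell\cdot(1,\MRS_i)=c/\epsilon$. So every group in this structure satisfies
\[
\E\big[S_i\ \ell\cdot\big(1,\MRS_i(Y_i^*,z)\big)\big]\le\epsilon\cdot c/\epsilon=c .
\]
For a group with size $m$ and average $\theta$, the left side would equal $m\,\ell\cdot(1,\theta)$, contradicting \eqref{eq:sep}. Hence $\theta\notin\Theta(m)$.

Finally, $\partial_yp_k\ge0$ implies that the first coordinates of the points of $\mathcal M$ fill the interval from $0$ to $\max_\kappa\int_a^b\partial_yp_{\kappa(y)}(y,z)\,dy$. Writing $\kappa=k$ on $(t_k,t_{k-1})$ shows that this maximum is $\pi^*$. \qed

\subsection{Proof of Corollary \ref{cor:mean}}

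Let $f$ be the density, and take $\omega=f/\bar f$. Average over the $K$ constant staircases. Since $\mu=\sum_kp_k$, this shows that $\E[\nabla\mu(X_i)\mid Z_i=z]/(K\bar f)\in\mathcal M$. Now apply Theorem \ref{thm:main} i). \qed

\subsection{Proof of Proposition \ref{prop:nec}}

Take $\epsilon\in(0,\epsilon_0]$ satisfying the first inequality in \eqref{eq:eps}. Let $\Phi$ be the standard normal distribution function. Give a fraction $\epsilon$ of the population the happiness function $(y,z')\mapsto-y-\beta\cdot(z'-z)$, with all $K$ thresholds equal to one standard normal variable. This type satisfies MONO and CROSS, and its MRS is $\beta$.

The functions $\tilde p_k(y,z'):=[p_k(y,z')-\epsilon\Phi(-y-\beta\cdot(z'-z))]/(1-\epsilon)$ satisfy POS. Let everyone else follow Lemma \ref{lem:rank} for these functions, so that the whole structure fits the data. Their MRS at $(y,z)$ is a convex combination over $k$ of
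\[
\frac{\nabla_z\tilde p_k(y,z)}{\partial_y\tilde p_k(y,z)}=\frac{\nabla_zp_k(y,z)+\epsilon\Phi'(y)\beta}{\partial_yp_k(y,z)+\epsilon\Phi'(y)}.
\]
As the first component of $\beta$ tends to $\pm\infty$, so does the first component of this ratio, uniformly in $k$ and $y\in[a,b]$. \qed

\subsection{Proof of Theorem \ref{thm:disc}}

\emph{Part i).} Fix a structure and $k$, and drop the subscripts $i$ and $k$. Let $T_d$ solve $h(T_d,d,U)=\tau$, with $T_0=T_1=\tau$ if $\tau$ is infinite. Then $P(T_d<y)=p(y,d)$ for $y\in[a,b]$. When $\tau$ is finite, the compensating variation at $Y^*=T_0$ is $C:=T_0-T_1$.

Let $Q_d$ be the quantile function of $T_d$. It equals $q_d$ on $I:=(\underline\alpha,\overline\alpha)$. Breaking ties by lottery, write $T_d=Q_d(\rho_d)$ with each $\rho_d$ uniform on $(0,1)$. I construct two events of probability $m$ whose averages lie on either side of $\theta$, and then interpolate.

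Since $|I|\le m\le A$, there is an interval $I^+=(\alpha',\alpha'+m)$ with $I\subseteq I^+\subseteq(p(a,0),p(b,1))$. On $I^+$ we have $Q_0\ge a$ and $Q_1\le b$. If $\alpha\in I^+$ lies below $\underline\alpha$, then $\alpha<p(a,1)$ and so $Q_1(\alpha)\le a$. If it lies above $\overline\alpha$, then $\alpha>p(b,0)$ and so $Q_0(\alpha)\ge b$. In both cases $Q_0(\alpha)\ge Q_1(\alpha)$. Hence $\int_{I^+}(Q_0-Q_1)\ge m\theta$.

The event $\{\rho_0>\alpha',\ \rho_1<\alpha'+m\}$ has probability at least $m$. Let $S^+$ be a subset of it with probability exactly $m$. On $S^+$ we have $T_0\ge a$ and $T_1\le b$, so $\tau$ is finite and $C\ge a-b$. Because quantile functions are increasing,
\[
\E[T_0;S^+]\ge\int_{I^+}Q_0\qquad\text{and}\qquad\E[T_1;S^+]\le\int_{I^+}Q_1 .
\]
Thus $\E[C;S^+]\ge m\theta$, where the left side may be $+\infty$. Exchanging the two arms gives an event $S^-$ of probability $m$ on which $\tau$ is finite and $C\le b-a$, with $\E[C;S^-]\le m\theta$.

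Let $\bar s:=P(S^+\setminus S^-)=P(S^-\setminus S^+)$. For $s\in[0,\bar s]$, let $S(s)$ be the union of three events, with ties broken by lottery:
\begin{itemize}
\item $S^+\cap S^-$;
\item the mass $s$ of $S^+\setminus S^-$ with the lowest values of $C$;
\item the mass $\bar s-s$ of $S^-\setminus S^+$ with the highest values of $C$.
\end{itemize}
Each $S(s)$ has probability $m$. By the one-sided bounds on $C$ and monotone convergence, $s\mapsto\E[C;S(s)]$ is a continuous map into $[-\infty,\infty]$. It is at most $m\theta$ at $s=0$ and at least $m\theta$ at $s=\bar s$, so it equals $m\theta$ at some $s$. That event is the required group.

\emph{Part ii).} Put $B:=\max\{0,\max_kB_k\}$ and fix $M>0$. Let $\rho_0$ be uniform on $(0,1)$ and let $\rho_1:=\rho_0-B$ modulo one, which is also uniform. Define
\[
T_{kd}:=\begin{cases}
a-(K+1-k)-Md&\text{if }\rho_d<p_k(a,d),\\
q_{kd}(\rho_d)&\text{if }p_k(a,d)\le\rho_d<p_k(b,d),\\
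b+k+M(1-d)&\text{if }\rho_d\ge p_k(b,d).
\end{cases}
\]
Then $T_{1d}<\dots<T_{Kd}$, and $P(T_{kd}<y)=p_k(y,d)$ on $[a,b]$. Let $h(\cdot,d)$ take the value $k$ at $T_{kd}$, be linear between these points, and have slope one outside them. With thresholds $\tau_k=k$, this structure fits the data and satisfies MONO and NUM$'$. At every income, a respondent's compensating variation is a convex combination of her differences $T_{k0}-T_{k1}$.

These differences are always at least $-(b-a+2K)$. Suppose that $\rho_0>B$. For each $k$, either $\rho_0\ge p_k(b,0)$, or else $\rho_1<p_k(b,0)-B\le p_k(a,1)$. In either case $T_{k0}-T_{k1}\ge M$. So a group with size $m>B$ and average $\theta$ must have
\[
m\theta\ge(m-B)M-B(b-a+2K).
\]
No $\theta$ satisfies this for all $M$, so $\Theta_C(m)$ is empty. Exchanging the arms gives the same conclusion for positive $m>\max_kA_k$.

The last claim is immediate for $K=1$. Under the common-sign condition, either $A_k\ge B_k$ for all $k$ or $A_k\le B_k$ for all $k$. Then $\min\{\max_kA_k,\max_kB_k\}=\max_km_k$. \qed

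\subsection{Proof of Proposition \ref{prop:reg}}

Fix $k$ and a coordinate $j$ of $x$. Put $G:=h(\cdot,U_i)-\tau_{ik}$, again ignoring infinite thresholds. The variables $G(x)$ have uniformly bounded densities. Bulinskaya's lemma (Aza\"is and Wschebor, 2009, Chapter 1) says that a process on a compact interval with continuously differentiable paths and uniformly bounded one-dimensional densities almost surely has no zero at which its derivative vanishes. So CROSS i) holds at each $z$.

Let $\zeta_\epsilon(s):=\min\{1,s_+/\epsilon\}$, with derivative $\zeta_\epsilon':=\epsilon^{-1}\one_{(0,\epsilon)}$. For $N,\eta>0$ let
\[
\Gamma:=|\partial_jG|\,\one\{|\partial_jG|>N\}+N\,\one\{|\partial_yG|<\eta\}.
\]
The density bound gives, for all $x$ and $\epsilon$,
\begin{equation}\label{eq:gamma}
\E\big[\zeta'_\epsilon(G)|\partial_jG|\big]\le\int|t|g,\qquad
\E\big[\zeta'_\epsilon(G)\,\Gamma\big]\le\gamma:=\int_{|t|>N}|t|g+N\int_{|t|<\eta}g .
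\end{equation}
Note that $\gamma\to0$ if first $\eta\to0$ and then $N\to\infty$.

\emph{Part i).} Let $f$ be continuous, with compact support in the part of the interior of $\mathcal X$ where $\partial_yG\ne0$. A partition of unity and the change of variables $(y,z)\mapsto(G,z)$ give
\begin{equation}\label{eq:area}
\lim_{\epsilon\downarrow0}\int f\,\zeta_\epsilon'(G)\,dx=\Sigma(f):=\int dz\sum_{y\in(a,b):\ G=0,\ \partial_yG\ne0}\frac{f(y,z)}{|\partial_yG(y,z)|}.
\end{equation}
Letting $f$ increase to $|\partial_jG|$ shows that $\Sigma(|\partial_jG|)\le\liminf_\epsilon\int\zeta'_\epsilon(G)|\partial_jG|\,dx$. By Fatou's lemma and \eqref{eq:gamma}, $\E\,\Sigma(|\partial_jG|)<\infty$.

Let $\phi$ be continuously differentiable with compact support in the interior of $\mathcal X$. Integration by parts gives
\[
-\int\partial_j\phi\ \one\{G>0\}\,dx=\lim_{\epsilon\downarrow0}\int\phi\,\zeta'_\epsilon(G)\,\partial_jG\,dx .
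\]
Let $\chi\in[0,1]$ be a continuous function of $|\partial_yG|$ that equals zero below $\eta/2$ and one above $\eta$. Split the last integral using $\chi$ and $1-\chi$. The first piece tends to $\Sigma(\phi\chi\,\partial_jG)$ by \eqref{eq:area}. The second is at most $\sup|\phi|\int\zeta'_\epsilon(G)\Gamma\,dx$ in absolute value. Taking expectations, and using Fatou's lemma and \eqref{eq:gamma},
\[
\Big|\int\phi\,\partial_jp_k\,dx-\E\,\Sigma(\phi\chi\,\partial_jG)\Big|\le\sup|\phi|\cdot\operatorname{vol}(\mathcal X)\cdot\gamma .
\]
Let $\eta\to0$ and then $N\to\infty$. Dominated convergence yields $\int\phi\,\partial_jp_k\,dx=\E\,\Sigma(\phi\,\partial_jG)$.

Now take $\phi(y,z)=\omega(y)\phi_0(z)$, with $\omega$ in a countable family that is uniformly dense among the continuous functions vanishing at $a$ and $b$. For almost every $z$, \eqref{eq:cross} then holds for the whole family, and its right side comes from a finite signed measure on $(a,b)$. So it holds for all bounded Borel $\omega$.

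\emph{Part ii).} Under NUM, CROSS i) gives $\#\mathcal T_{ik}\le1$, which proves CROSS ii). For a coordinate $j$ of $z$, let
\[
D_\delta:=\frac1\delta\int_a^b\big|\one\{G(y,z+\delta e_j)>0\}-\one\{G(y,z)>0\}\big|\,dy .
\]
Approximating the indicators by $\zeta_\epsilon(G)$ gives
\[
D_\delta\le\liminf_{\epsilon\downarrow0}\frac1\delta\int_0^\delta\!\!\int_a^b\big(\zeta'_\epsilon(G)|\partial_jG|\big)(y,z+se_j)\,dy\,ds .
\]
We have $|\partial_jG|\le\Gamma+(N/\eta)|\partial_yG|$, and NUM implies $\int_a^b\zeta'_\epsilon(G)|\partial_yG|\,dy\le1$. By Fatou's lemma and \eqref{eq:gamma}, every event $\mathcal A$ therefore satisfies
\[
\E[D_\delta;\mathcal A]\le(b-a)\gamma+(N/\eta)P(\mathcal A).
\]
Since $\gamma$ can be made arbitrarily small, the $D_\delta$ are uniformly integrable. Summing over $k$ proves CROSS iii). \qed

\end{document}
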